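\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\SFF}{\mathrm{SFF}}
\newcommand{\eth}{\epsilon_{\mathrm{th}}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}
\title{Spectral Form Factor of a Quantum Spin Glass at Large Mass:\\
A Sum Rule for All Late Times and a Lower Bound on the Ramp}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A glass has exponentially many metastable states. A path integral calculation by Winer, Barney, Baldwin, Galitski and Swingle predicts that their number multiplies the ramp of the spectral form factor (SFF), for times polynomial in the system size $N$. In this paper, we obtain rigorous results for the same model, the quantum $p$-spherical model, which continue past the tunneling time. We take any $p\ge3$, a large but $N$-independent mass $\mu$, and a Gaussian filter at any energy density between the classical ground state and the threshold. We prove that, after an initial transient, the connected SFF is the sum of the SFFs of the individual metastable states plus a non-negative remainder. The error is $e^{-cN\sqrt\mu}$, uniformly up to infinite time. We then prove that the time-averaged SFF is at least the predicted enhanced ramp over an exponentially long range of times, up to a factor $e^{\gamma N}$ with $\gamma$ arbitrarily small at large $\mu$. Near the ground state, for averages over a weak perturbation of a typical sample, the sum rule has no remainder and extends to higher moments. We do not prove a matching upper bound on the ramp.
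\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

Level statistics distinguish sharply between two kinds of isolated quantum system. Those that thermalize are expected to have the spectral correlations of random matrices~\cite{BGS}, while integrable ones have essentially uncorrelated levels. Glasses belong to neither kind. Their configuration space contains exponentially many valleys separated by extensive barriers, and a system placed in one valley explores it long before finding another.

Winer, Barney, Baldwin, Galitski and Swingle~\cite{WBBGS} studied the consequences for the quantum $p$-spherical model (PSM). They identified saddle points of the path integral for the spectral form factor (SFF), and concluded that each metastable state acts as an independent block and contributes its own ramp. Their calculation covers times polynomial in the number of spins $N$. It does not bound the rest of the path integral, and it leaves the effect of tunneling as an open problem.

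In this paper, we treat the PSM at large fixed mass without a saddle point approximation. We prove that interference between different metastable states is negligible at every time after an initial transient, including times beyond the tunneling time. We then prove the enhanced ramp as a lower bound, after averaging in time and to exponential accuracy, and show that this bound persists for exponentially long times.

The rest of this section reviews the background and states the results. Sec.~\ref{sec:model} defines the metastable states and assigns energy levels to them. Sec.~\ref{sec:sumrule} proves the sum rule, Sec.~\ref{sec:ramp} proves the bound on the ramp, and Sec.~\ref{sec:moments} treats higher moments. Open problems are collected in Sec.~\ref{sec:conclusion}, and two spectral estimates are proved in the appendices.

\subsection{Review of the spectral form factor}

For a random Hamiltonian $H$ and a filter function $f$, write
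\begin{equation}
Z(T)\equiv\Tr f(H)e^{-iHT},\qquad \SFF_c(T)\equiv\E|Z(T)|^2-|\E Z(T)|^2 .
\end{equation}
For a random matrix, the connected form factor $\SFF_c$ grows linearly in $T$ (the ramp) until it reaches the number of levels within the filter (the plateau). Rigorous derivations of a ramp are available for random matrices~\cite{CES}, for certain Floquet circuits~\cite{BKP}, and for a specially constructed local Hamiltonian~\cite{Ippoliti}.

If $H$ splits into independent blocks, their connected form factors add. Weak coupling between the blocks can undo this enhancement at late times~\cite{WS}, because levels from different blocks begin to repel. Barney et al.~\cite{Barney} computed this crossover in a random matrix model of a glass. In the PSM the blocks are not independent to begin with, since exponentially many of them are built from polynomially many couplings.

\subsection{Review of mean-field spin glasses}

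The PSM~\cite{CGS} describes a particle of mass $\mu$ on the sphere $\{\sigma\in\mathbb R^N:|\sigma|^2=N\}$:
\begin{equation}\label{eq:H}
H=-\frac{1}{2\mu}\Delta+V,\qquad \E\,V(\sigma)V(\sigma')=NR(\sigma,\sigma')^p,\qquad R(\sigma,\sigma')\equiv\frac{\sigma\cdot\sigma'}{N}.
\end{equation}
Here $\Delta$ is the Laplacian of the sphere and $V$ is a centered Gaussian homogeneous polynomial of degree $p\ge3$. This normalization corresponds to $J^2=p$ in Ref.~\cite{WBBGS}.

The threshold energy density is $\eth\equiv-2\sqrt{(p-1)/p}$. For $u<\eth$, the complexity is
\begin{equation}\label{eq:Sigma}
\Sigma(u)\equiv\frac12+\frac12\log(p-1)-\frac{u^2}{2}+\Omega\Big(|u|\sqrt{\tfrac{p}{p-1}}\Big),\qquad
\Omega(x)\equiv\int_{-2}^2\log|x-t|\,\frac{\sqrt{4-t^2}}{2\pi}\,dt .
\end{equation}
The expected number of critical points with $V\le Nu$ is $e^{N\Sigma(u)+o(N)}$~\cite[Thm.~2.8]{ABC}. The function $\Sigma$ is smooth and increasing, and its zero $\epsilon_0$ is the classical ground state energy density~\cite{ABC,Subag1}.

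The main result of Ref.~\cite{WBBGS} is a ramp proportional to the number of Thouless-Anderson-Palmer (TAP) states that have levels within the filter. For a filter at energy density $\epsilon$ it reads, to exponential accuracy,
\begin{equation}\label{eq:prediction}
\SFF_c(T)\approx T\,e^{N\Sigma(\epsilon)},\qquad 1\ll T\le\mathrm{poly}(N),
\end{equation}
apart from a zero-point shift in the argument of $\Sigma$ which vanishes as $\mu\to\infty$.

Whether tunneling eventually mixes the states was discussed heuristically in Ref.~\cite{Baldwin}. Localization of eigenstates has since been proved for the quantum random energy model~\cite{MW} and for perturbed error-correcting codes~\cite{YNL}. We are not aware of an earlier rigorous result on the SFF of the PSM.

\subsection{Summary of results}\label{sec:summary}

Throughout, we fix $p\ge3$ and $\epsilon\in(\epsilon_0,\eth)$, and use the filter
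\begin{equation}\label{eq:filter}
f(E)=e^{-(E-N\epsilon)^2/2w^2},\qquad 1\le w\le\frac{\sqrt N}{\mu},\qquad T_0\equiv\frac{\mu^{1/4}\sqrt N}{w}.
\end{equation}
The time $T_0$ marks the end of the initial transient. For the widest filter it equals $\mu^{5/4}$, independent of $N$. All estimates are uniform in $w$.

In Sec.~\ref{sec:wells} we assign each exact eigenvalue of $H$ either to one of the wells $\alpha=1,2,\dots$ whose bottom lies near the energy $N\epsilon$, or to a remainder $\alpha=0$. This splits the trace exactly as $Z=\sum_{\alpha\ge0}Z_\alpha$.

\begin{theorem}[Sum rule]\label{thm:sum}
There are $c,\mu_0>0$ such that, for $\mu\ge\mu_0$, for $N$ large enough depending on $\mu$, and for every $T\ge T_0$,
\begin{equation}\label{eq:sumrule}
\Big|\,\SFF_c(T)-\E\sum_{\alpha\ge1}|Z_\alpha(T)|^2-\operatorname{Var}Z_0(T)\,\Big|\le e^{-cN\sqrt\mu}.
\end{equation}
\end{theorem}

There is no upper limit on $T$. Thus, at large mass, tunneling never produces the interference between wells that would cancel the enhancement.

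\begin{theorem}[Enhanced ramp]\label{thm:ramp}
For every $\gamma>0$ there are $y,\mu_1>0$ such that the following hold for $\mu\ge\mu_1$ and $N$ large enough depending on $\gamma$ and $\mu$.
\begin{enumerate}
\item[(a)] If $T_0\le T_1\le T/2$ and $T/T_1\le(y\sqrt\mu)^N$, then
\begin{equation}\label{eq:ramp}
\frac1T\int_{T_1}^T\SFF_c(t)\,dt\ \ge\ \frac{T}{T_1}\,e^{N(\Sigma(\epsilon)-\gamma)} .
\end{equation}
\item[(b)] There is $\Lambda>1$, independent of $N$, such that for every $1\le L\le(y\sqrt\mu)^N$,
\begin{equation}\label{eq:rearranged}
\frac1T\int_T^{\Lambda T}\SFF_c(t)\,dt\ \ge\ L\,e^{N(\Sigma(\epsilon)-\gamma)}
\end{equation}
for all $T\ge T_0$ outside a set of logarithmic measure $\int dT/T\le\log L+\gamma N$.
\item[(c)] Let $\cS$ be the set of shallow wells, whose lowest level is not far below the filter (see Sec.~\ref{sec:onewell}), and let $Z_{\cS}\equiv\sum_{\alpha\in\cS}Z_\alpha$. For every $T\ge T_0$,
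\begin{equation}
e^{N(\Sigma(\epsilon)-\gamma)}\le\frac1T\int_T^{2T}\E|Z_{\cS}(t)|^2\,dt\le e^{N(\Sigma(\epsilon)+\gamma)} .
\end{equation}
\end{enumerate}
\end{theorem}

With $T_1=T_0$, part (a) is Eq.~\eqref{eq:prediction} as a time-averaged lower bound, valid for times up to $(y\sqrt\mu)^N$. For comparison, the expected number of levels within the filter is at most $(C\sqrt\mu)^N$. With $T=2T_1$, part (a) shows that the factor $e^{N\Sigma}$ is present in every interval $[T_1,2T_1]$, however late.

Part (b) shows that the growth is not produced by a few isolated peaks. The function $Te^{N\Sigma}$ stays below $Le^{N\Sigma}$ on a set of times $T\ge1$ of logarithmic measure $\log L$. Hence (b) is what Eq.~\eqref{eq:prediction} would give, except that it does not locate the exceptional times. An unenhanced ramp would give $\log L+N\Sigma$, and is excluded. Part (c) shows that the SFF of the shallow wells determines the complexity from both sides. A third result, Theorem~\ref{thm:moments}, extends the sum rule to higher moments near the ground state.

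These results go beyond Ref.~\cite{WBBGS} in rigor and in the range of times, but they do not contain everything predicted there. They need a large mass. They do not give the prefactor of the ramp, a matching upper bound on it, or random matrix statistics within a well.

Several of our tools are known. The tunneling and harmonic estimates adapt semiclassical methods~\cite{HS,Simon}, with constants uniform in the dimension as in Ref.~\cite{Sjostrand}. Comparing tunneling with a random detuning of the wells is the mechanism of Refs.~\cite{Baldwin,YNL}, and the detuning bound is Wegner's~\cite{Wegner}. Shifting Gaussian disorder into the complex plane is familiar from the Anderson model~\cite{CFS}. Lower bounds on exponential sums from positivity are classical~\cite{Montgomery}, and analyticity in time was used to bound the SFF from below in Ref.~\cite{VSG}.

\section{Metastable states of the quantum $p$-spherical model}\label{sec:model}

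\subsection{The model}

Set $h\equiv\mu^{-1/2}$. All statements below hold for $h$ small enough and $N$ large enough depending on $h$. Constants $c,C>0$ do not depend on $h$, $N$, $w$, $T$ or the sample. We call a quantity \emph{moderate} if it is at most $h^{-CN}$, and \emph{negligible} if its modulus is at most $e^{-cN/h}$. Since $1/h\gg\log(1/h)$, a moderate quantity times a negligible one is negligible.

We need three elementary bounds. Let $\|\cdot\|$ denote the supremum norm. Since $2N(1-R^p)\le p|\sigma-\sigma'|^2$, the Sudakov--Fernique and Borell--TIS inequalities~\cite{AT} give
\begin{equation}\label{eq:sup}
\mathbb P\big(\|V\|>(\sqrt p+x)N\big)\le2e^{-Nx^2/2},\qquad x>0.
\end{equation}
Spherical harmonics of degree $\ell$ have kinetic energy at least $h^2\ell^2/2N\ge h\ell-N/2$, and multiplicity at most $\binom{N+\ell-1}{\ell}$. Therefore
\begin{equation}\label{eq:Xi}
\Xi\equiv\Tr e^{-H}\le e^{N/2}(1-e^{-h})^{-N}e^{\|V\|}\le(4/h)^Ne^{\|V\|}.
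\end{equation}
Completing the square in $f$ and in $f^{1/2}$, and using $w\le h^2\sqrt N$ and $\epsilon<0$, gives
\begin{equation}\label{eq:tail}
f(E)\le e^{N-E}\ \text{ for all }E,\qquad f(E)\le e^{-N/4h}e^{N-E}\ \text{ if }|E-N\epsilon|\ge h^{3/2}N .
\end{equation}

It is convenient to locate the wells using most of the disorder and to keep a small part for averaging. We write
\begin{equation}\label{eq:split}
V=\sqrt{1-h^4}\,V_0+h^2V_1,
\end{equation}
where $V_0$ and $V_1$ are independent copies of the potential. This does not change the law of $H$. Let $\E_1$ denote the average over $V_1$ at fixed $V_0$, and define
\[
K\equiv|\epsilon|+\sqrt p+2,\qquad \cG\equiv\{\|V_1\|\le N/\sqrt h\}.
\]
By Eq.~\eqref{eq:sup}, the complement of $\cG$ has negligible probability. If $\|V_0\|\le KN$, every fixed moment of $\Xi$ under $\E_1$ is moderate. Moreover, on $\cG$ the quantity $\Xi$ itself is moderate and
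\begin{equation}\label{eq:close}
\|V-V_0\|\le2h^{3/2}N .
\end{equation}

\subsection{Wells and their energy levels}\label{sec:wells}

Put $m\equiv p(\eth-\epsilon)/2$. Fix an angle $0<r\le m/(8p^3K)$, small enough that $\delta\equiv mr^2/16$ is at most $\min(1,m/2p)$.

If $\|V_0\|\le KN$, a \emph{well} is a critical point $\sigma^\alpha$ of $V_0$ such that
\begin{equation}
|V_0(\sigma^\alpha)-N\epsilon|\le\delta N,\qquad A\equiv\nabla^2V_0(\sigma^\alpha)\ge m,
\end{equation}
where $\nabla^2$ is the Hessian on the sphere. If $\|V_0\|>KN$, we declare that there are no wells. Let $\theta_\alpha(\sigma)$ be the angle between $\sigma$ and $\sigma^\alpha$. For even $p$, the points $\pm\sigma^\alpha$ count as one well, and $\theta_\alpha$ is the angle to the nearer of them.

Along a great circle, $V_0$ is a trigonometric polynomial of degree at most $p$. By Bernstein's inequality, its $k$'th derivative in the angle is at most $p^kKN$. Hence $A\le p^2K$, and Taylor expansion about a well gives
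\begin{equation}\label{eq:growth}
\partial_{\theta_\alpha}V_0\ge\tfrac12Nm\theta_\alpha,\qquad V_0-V_0(\sigma^\alpha)\ge\tfrac14Nm\theta_\alpha^2\qquad(\theta_\alpha\le8r).
\end{equation}
No other critical point lies within the angle $8r$. The caps $\{\theta_\alpha\le4r\}$ are therefore disjoint, and comparing volumes shows that there are at most $C^N$ wells. Each is surrounded by a barrier:
\begin{equation}\label{eq:barrier}
V_0\ge N(\epsilon+3\delta)\qquad\text{for }r\le\theta_\alpha\le4r .
\end{equation}

We cut the sphere inside these barriers. The resulting \emph{blocks} are
\[
D_\alpha\equiv\{\theta_\alpha<2r\}\quad(\alpha\ge1),\qquad D_0\equiv\{\theta_\alpha>3r\text{ for all }\alpha\ge1\}.
\]
For each well $\alpha$,
\begin{equation}\label{eq:separate}
R(\cdot,\sigma^\alpha)^p\ge a\equiv\cos^p2r\ \text{ on }D_\alpha,\qquad R(\cdot,\sigma^\alpha)^p\le b\equiv\cos^p3r<a\ \text{ on every other block}.
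\end{equation}

Let $H_\alpha$ be $H$ on $D_\alpha$ with Dirichlet boundary conditions. Let $E_1\le E_2\le\cdots$ be the eigenvalues of $H$, and $\tilde E_1\le\tilde E_2\le\cdots$ those of $\bigoplus_{\alpha\ge0}H_\alpha$. By the min-max principle, $E_j\le\tilde E_j$. We write $j\in\alpha$ if $\tilde E_j$ comes from the block $\alpha$, breaking ties in any measurable way, and define
\begin{equation}\label{eq:Zalpha}
Z_\alpha(T)\equiv\sum_{j\in\alpha}f(E_j)e^{-iE_jT},\qquad \tilde Z_\alpha(T)\equiv\sum_{j\in\alpha}f(\tilde E_j)e^{-i\tilde E_jT}.
\end{equation}
Both are bounded in modulus by $e^N\Xi$. The first uses the exact levels, so $Z=\sum_{\alpha\ge0}Z_\alpha$ with no approximation. The second is the trace for the isolated block.

\subsection{Tunneling}

Suppose $\|V_0\|\le KN$, and let $M$ be the number of eigenvalues of $-\frac{h^2}{2}\Delta+V_0$ below $N(\epsilon+\delta/2)$. This energy is negative, so $M$ is moderate by Eq.~\eqref{eq:Xi}. Note that $M$ does not depend on $V_1$.

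\begin{lemma}\label{lem:tunnel}
There is $c_0>0$ such that, on $\cG$,
\[
0\le\tilde E_j-E_j\le\Gamma\equiv e^{-c_0N/h}\qquad(j\le M),
\]
and $\sum_{j>M}[f(E_j)+f(\tilde E_j)]$ is negligible.
\end{lemma}

The proof is given in App.~\ref{app:tunnel}.

\section{The sum rule in the non-ergodic phase}\label{sec:sumrule}

A product of traces averages to zero if some fluctuation of the disorder shifts its phase in a definite direction. The following statement makes this precise. Note that $Z_\alpha(-T)$ is the complex conjugate of $Z_\alpha(T)$.

\begin{proposition}\label{prop:dephase}
Fix an integer $k$, a constant $g>0$, and a sample $V_0$ with at least one well. Let $\alpha_1,\dots,\alpha_k$ be blocks and $s_1,\dots,s_k\in\{\pm1\}$. Suppose that some point $\sigma^*$ satisfies
\begin{equation}\label{eq:margin}
\sum_{i=1}^ks_iR(\sigma_i,\sigma^*)^p\ge g\qquad\text{for all }\sigma_1\in D_{\alpha_1},\dots,\sigma_k\in D_{\alpha_k}.
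\end{equation}
Then $\E_1\prod_iZ_{\alpha_i}(s_iT)$ is negligible, uniformly in $T\ge T_0$.
\end{proposition}

To prove it, we single out the standard Gaussian $\xi\equiv V_1(\sigma^*)/\sqrt N$. By Eq.~\eqref{eq:H}, the field $V_1^\perp\equiv V_1-\xi\sqrt NR(\cdot,\sigma^*)^p$ is independent of $\xi$. At fixed $V_1^\perp$,
\begin{equation}\label{eq:line}
H(\xi)=H(0)+\xi W,\qquad W\equiv h^2\sqrt N\,R(\cdot,\sigma^*)^p,\qquad\|W\|=h^2\sqrt N\ge w\ge1 .
\end{equation}
We use different arguments before and after the time $\Gamma^{-1/2}$.

\subsection{Early times}

Let $T_0\le T\le\Gamma^{-1/2}$. On $\cG$, Lemma~\ref{lem:tunnel} bounds $|Z_\alpha-\tilde Z_\alpha|$ by $M(1+T)\Gamma$ plus a negligible term. The complement of $\cG$ contributes negligibly by the Cauchy--Schwarz inequality. It therefore suffices to treat the $\tilde Z_\alpha$.

Compress each $H_\alpha$ to the span of the first $\nu$ Dirichlet eigenfunctions of the Laplacian on $D_\alpha$. As $\nu\to\infty$, the eigenvalues decrease to those of $H_\alpha$. By Eq.~\eqref{eq:tail} and dominated convergence, it is enough to prove a bound uniform in $\nu$. The compressed traces are entire functions of $\xi$.

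Replace $\xi$ by $\xi-iv/\|W\|$, with $\xi$ real and $v>0$. Take an orthonormal basis $e_l$ in which the compressed block Hamiltonian is triangular. Its eigenvalues are
\[
z_l=\langle e_l,H_\alpha(\xi)e_l\rangle-iv\,\langle e_l,R(\cdot,\sigma^*)^pe_l\rangle .
\]
Jensen's inequality and the min-max principle give $\sum_le^{-\operatorname{Re}z_l}\le\Xi(\xi)$. Also
\[
|f(z_l)e^{-isTz_l}|\le f(\operatorname{Re}z_l)\,\exp\Big[\frac{v^2}{2w^2}-sTv\,\langle e_l,R(\cdot,\sigma^*)^pe_l\rangle\Big].
\]
By Eqs.~\eqref{eq:tail} and~\eqref{eq:margin}, the product of the $k$ traces has modulus at most
\[
\big(e^N\Xi(\xi)\big)^k\,e^{kv^2/2w^2-gTv}.
\]

Since $\Xi(\xi)$ grows at most exponentially in $|\xi|$, we may shift the contour of the Gaussian integral over $\xi$. The shift multiplies the modulus of the Gaussian density by $e^{v^2/2\|W\|^2}\le e^{v^2/2w^2}$. Choosing $v=gTw^2/(k+1)$ gives
\begin{equation}
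\Big|\E_1\prod_i\tilde Z_{\alpha_i}(s_iT)\Big|\le e^{kN}\,\E_1[\Xi^k]\,\exp\Big[-\frac{g^2w^2T^2}{2(k+1)}\Big].
\end{equation}
This is negligible, because $w^2T^2\ge w^2T_0^2=N/h$.

\subsection{Late times}

Let $T\ge\Gamma^{-1/2}$. The differences $\tilde E_j-E_j$ can now change the phases by a large amount, so we must work with the exact levels. As before, we may restrict to $\cG$ and keep only the indices $j\le M$.

At fixed $V_1^\perp$, the event $\cG$ is an interval $I$ of values of $\xi$, contained in $|\xi|\le\sqrt{N/h}$. Primes denote derivatives in $\xi$. We use two consequences of the variational principle.
\begin{itemize}
\item Each ordered eigenvalue of $H$, of $H_\alpha$ or of $\bigoplus H_\alpha$ is $\|W\|$-Lipschitz. For $H_\alpha$, its derivative lies between the infimum and the supremum of $W$ on $D_\alpha$.
\item The sum $E_1+\dots+E_j$ is a minimum of affine functions of $\xi$, and so is concave. Hence $E_j'$ has total variation at most $4j\|W\|$. The same holds for $\tilde E_j'$.
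\end{itemize}

\paragraph{Smoothing the labels.}
Put $\rho\equiv\Gamma^{1/4}$, and define
\[
\chi_{j\alpha}\equiv\min\Big\{1,\ \rho^{-1}\operatorname{dist}\Big(\tilde E_j,\bigcup_{\beta\ne\alpha}\operatorname{spec}H_\beta\Big)\Big\}.
\]
This function is $2\|W\|/\rho$-Lipschitz in $\xi$, and it vanishes unless $j\in\alpha$. For $j\le M$ it equals the indicator of $j\in\alpha$, unless two levels from different blocks, each among the lowest $M+1$ of its block, lie within $\rho$ of each other.

That exception has negligible probability. Indeed, one of the two blocks is a well, say $\alpha'$. Use Eq.~\eqref{eq:line} with $\sigma^{\alpha'}$ in place of $\sigma^*$. By Eq.~\eqref{eq:separate}, the difference of the two levels increases with the corresponding Gaussian at a rate of at least $a-b$. Thus each pair has probability at most $C\rho$, and the number of pairs is moderate.

We are left with moderately many terms, indexed by $j_1,\dots,j_k\le M$, of the form
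\begin{equation}\label{eq:osc}
\int_Id\xi\,\frac{e^{-\xi^2/2}}{\sqrt{2\pi}}\,\chi\prod_if(E_{j_i})\;e^{-iT\Phi},\qquad
\chi\equiv\prod_i\chi_{j_i\alpha_i},\qquad\Phi\equiv\sum_is_iE_{j_i}.
\end{equation}

\paragraph{Comparing the velocities.}
Let $\tilde\Phi\equiv\sum_is_i\tilde E_{j_i}$. Near any $\xi$ at which $\chi>0$, each $\tilde E_{j_i}$ coincides with a fixed ordered eigenvalue of $H_{\alpha_i}$. Eq.~\eqref{eq:margin} then gives $\tilde\Phi'\ge g\|W\|\ge g$ almost everywhere on $\{\chi>0\}$.

The difference $U\equiv\Phi-\tilde\Phi$ satisfies $|U|\le k\Gamma$ on $I$ by Lemma~\ref{lem:tunnel}. Integration by parts gives
\[
\int_I(U')^2d\xi\le k\Gamma\,\big(2\sup|U'|+\mathrm{TV}(U')\big),
\]
where $\mathrm{TV}$ denotes total variation. The right-hand side is negligible. Consequently the subset of $I$ on which $\chi>0$ and $\Phi'<g/2$ has negligible length.

\paragraph{Integrating the phase.}
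We may therefore insert the factor $\Phi'/\max(\Phi',g/2)$ into Eq.~\eqref{eq:osc} at negligible cost, since this factor is moderate and equals one where $\Phi'\ge g/2$. The integral becomes
\[
\int_IB\,\Phi'e^{-iT\Phi}\,d\xi,\qquad B\equiv\frac{e^{-\xi^2/2}}{\sqrt{2\pi}}\,\frac{\chi\prod_if(E_{j_i})}{\max(\Phi',g/2)} .
\]
Both $\sup|B|$ and $\rho\,\mathrm{TV}(B)$ are moderate. One more integration by parts bounds the integral by a moderate multiple of $1/(\rho T)\le\Gamma^{1/4}$. This is negligible, and Proposition~\ref{prop:dephase} follows. \qed

\subsection{Evaluation of the SFF}

We can now prove Theorem~\ref{thm:sum}. If $V_0$ has no wells, then $Z=Z_0$. Otherwise, let $\alpha$ be a well and take $\sigma^*=\sigma^\alpha$. By Eq.~\eqref{eq:separate}, Proposition~\ref{prop:dephase} applies with $k=1$, $g=a$, and with $k=2$, $g=a-b$. It shows that
\begin{equation}\label{eq:cross}
\E_1Z_\alpha(T)\quad\text{and}\quad\E_1Z_\alpha(T)Z_\beta(-T)\quad(\beta\ne\alpha,\ \beta\ge0)
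\end{equation}
are negligible. Summing over at most $C^N$ blocks and averaging over $V_0$, we find, up to negligible errors,
\[
\E Z=\E Z_0,\qquad\E|Z|^2=\E|Z_0|^2+\E\sum_{\alpha\ge1}|Z_\alpha|^2 .
\]
Since $|\E Z_0|\le e^N\E\Xi$ is moderate, Eq.~\eqref{eq:sumrule} follows. \qed

\section{The ramp in the non-ergodic phase}\label{sec:ramp}

Every contribution in the sum rule is non-negative, so we may keep whichever wells we like. At time $T$ we keep those with roughly $T$ levels within the filter. Such wells are already on their plateau, where no assumption of chaos is needed, and there are nearly $e^{N\Sigma(\epsilon)}$ of them.

Throughout this section, $\gamma_1\in(0,\delta)$ is a small constant to be chosen at the end. For each well, define
\[
n_\alpha\equiv\sum_{j\in\alpha}f(E_j),\qquad q_\alpha\equiv\sum_{j\in\alpha}f(E_j)^2 .
\]
On $\cG$, Lemma~\ref{lem:tunnel} allows us to compute both from the levels of $H_\alpha$, with negligible error.

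\subsection{Levels of a single well}\label{sec:onewell}

Let $\lambda_1\le\lambda_2\le\cdots$ be the Dirichlet eigenvalues of $H$ on the single cap of angle $2r$ around $\sigma^\alpha$. For odd $p$ these are the levels of $H_\alpha$. For even $p$ each occurs twice in $H_\alpha$.

\begin{lemma}\label{lem:levels}
There is $y\in(0,1)$, depending on $\gamma_1$ but not on $h$, such that on $\cG$, for every well and every integer $1\le L\le(y/h)^N$,
\begin{equation}
V_0(\sigma^\alpha)\le\lambda_L\le V_0(\sigma^\alpha)+\gamma_1N,\qquad
\lambda_{\lceil Le^{\gamma_1N}\rceil}\ge\lambda_L+5h^{3/2}N .
\end{equation}
\end{lemma}

The proof is given in App.~\ref{app:levels}. Together with Eq.~\eqref{eq:tail}, the lemma shows that on $\cG$,
\begin{equation}\label{eq:nbound}
\lambda_L\ge N\epsilon-4h^{3/2}N\quad\Longrightarrow\quad n_\alpha\le3Le^{\gamma_1N}.
\end{equation}
Indeed, at most $2Le^{\gamma_1N}$ levels of $H_\alpha$ then lie below $N\epsilon+h^{3/2}N$, and the others contribute negligibly.

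We call a well \emph{shallow} if its lowest level, computed with $V_0$ in place of $V$, is at least $N\epsilon-2h^{3/2}N$. The set $\cS$ of shallow wells depends only on $V_0$. By Eqs.~\eqref{eq:close} and~\eqref{eq:nbound}, every shallow well has $n_\alpha\le3e^{\gamma_1N}$ on $\cG$.

\subsection{Counting the wells}

We use the Kac--Rice formula~\cite{AT}, with the Gaussian laws given in Ref.~\cite[Lemmas~3.1 and~3.2]{ABC}. Fix a point $\sigma^*$. Conditionally on $V_0(\sigma^*)=Nu$ and $\nabla V_0(\sigma^*)=0$,
\begin{equation}\label{eq:cond}
V_0=Nu\,R(\cdot,\sigma^*)^p+V_\perp,\qquad\nabla^2V_0(\sigma^*)=A_u\equiv\sqrt{p(p-1)}\,G-pu .
\end{equation}
Here $V_\perp$ is a centered Gaussian field whose law does not depend on $u$. It obeys Eq.~\eqref{eq:sup} by Anderson's inequality. The matrix $G$ is determined by $V_\perp$, and is a GOE matrix of size $N-1$ with off-diagonal variance $1/N$. For a non-negative, rotation-invariant function $F$ of a point and the disorder,
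\begin{equation}\label{eq:KR}
\E\sum_{\sigma:\nabla V_0(\sigma)=0}F(\sigma;V_0,V_1)=e^{o(N)}\Big(\frac ep\Big)^{N/2}\int du\,e^{-Nu^2/2}\,\E\big[|\det A_u|\,F(\sigma^*;V_0,V_1)\big],
\end{equation}
with $V_0$ on the right given by Eq.~\eqref{eq:cond}.

\begin{lemma}\label{lem:count}
Let $\mathcal N\equiv e^{N[\Sigma(\epsilon-\gamma_1)-\gamma_1]}$.
\begin{enumerate}
\item[(i)] The expected number of shallow wells such that $n_\alpha\le3e^{\gamma_1N}$, and such that the lowest $E_j$ with $j\in\alpha$ has $f(E_j)\ge1/2$, is at least $\mathcal N$.
\item[(ii)] For every integer $1\le L\le(y/h)^N$, the set $\mathcal A_L\equiv\{\alpha\ge1:n_\alpha^2\le Le^{3\gamma_1N}q_\alpha\}$ satisfies
\[
P_L\equiv\E\sum_{\alpha\in\mathcal A_L}q_\alpha\ge L\,\mathcal N .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Restrict the right-hand side of Eq.~\eqref{eq:KR} to the event on which $\cG$ holds, $\|V_\perp\|\le(\sqrt p+1)N$, the spectrum of $G$ lies within $o(1)$ of $[-2,2]$, and its spectral measure is within $o(1)$ of the semicircle law. This event does not involve $u$, and its probability tends to one.

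On this event, for every $u\in[\epsilon-\delta,\epsilon+\delta]$, we have $\|V_0\|\le KN$ and $A_u\ge2m-p\delta-o(1)\ge m$. Thus $\sigma^*$ is a well. By Eq.~\eqref{eq:Sigma}, the weight multiplying $F\,du$ in Eq.~\eqref{eq:KR} is $e^{N\Sigma(u)+o(N)}$.

Now fix $V_\perp$ and $V_1$, and vary $u$. Each level $\lambda_j(u)$ of this well is increasing and $N$-Lipschitz. By Lemma~\ref{lem:levels}, there are points
\[
\epsilon-\gamma_1\le u_L\le\dots\le u_1\le\epsilon\qquad\text{with}\qquad\lambda_j(u_j)=N\epsilon .
\]
For $u\in[u_j,u_j+1/N]$ we have $f(\lambda_j)\ge e^{-1/2}$, because $w\ge1$.

For (i), take $L=1$ and $u\in[u_1,u_1+1/N]$. Then $N\epsilon\le\lambda_1\le N\epsilon+1$. The well is shallow by Eq.~\eqref{eq:close}, and its lowest exact level has $f\ge1/2$ by Lemma~\ref{lem:tunnel}. The bound on $n_\alpha$ is Eq.~\eqref{eq:nbound}. Integrating over this interval gives (i).

For (ii), consider the interval $[u_L,\epsilon+1/N]$, whose length is at most one. On it, $n_\alpha\le3Le^{\gamma_1N}$ by Eq.~\eqref{eq:nbound}. Each of the $L$ lowest levels contributes to $q_\alpha$, so $\int q_\alpha\,du\ge L/4N$. The set on which $q_\alpha<L/8N$ contributes at most $L/8N$ to this integral. On its complement,
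\[
n_\alpha^2/q_\alpha\le72NLe^{2\gamma_1N}\le Le^{3\gamma_1N},
\]
so the well belongs to $\mathcal A_L$. Hence $P_L\ge(L/8N)\,e^{N\Sigma(\epsilon-\gamma_1)-o(N)}$. For even $p$, Eq.~\eqref{eq:KR} counts each well twice, which does not affect these bounds.
\end{proof}

\subsection{Contribution of the wells}

The next two lemmas convert the counts into bounds at finite time. They assume nothing about level spacings.

\begin{lemma}\label{lem:jensen}
Let $z(t)=\sum_ja_je^{-ix_jt}$, where $x_1\le x_2\le\cdots$, $a_j\ge0$, $a_1\ge1/2$, and $\sum_ja_j\le n$ for some $n\ge1$. Then, for every $T>0$,
\[
\frac1T\int_T^{2T}|z(t)|^2dt\ge(2n)^{-32}.
\]
\end{lemma}

\begin{proof}
The function $e^{ix_1t}z(t)/n$ is analytic and bounded by one in the lower half plane. At $t=-iT$ it is at least $1/2n$. The Poisson kernel of this point is $T/\pi(T^2+t^2)$, which is at least $1/16T$ on $[T,2T]$. Since $\log(|z|/n)\le0$ on the real axis, subharmonicity gives
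\[
\log\frac1{2n}\le\frac1{16T}\int_T^{2T}\log\frac{|z(t)|}{n}\,dt .
\]
Jensen's inequality finishes the proof.
\end{proof}

\begin{lemma}\label{lem:positive}
Let $\cK\ge0$ be the Fourier transform of a finite, positive, even measure $\varpi$. Suppose that $\varpi(\{0\})\ge P>0$ and $\cK(0)\le QP$.
\begin{enumerate}
\item[(i)] If $T\ge4QT_1$, then $T^{-1}\int_{T_1}^T\cK\,dt\ge P/4$.
\item[(ii)] For each $\kappa\in(0,1)$ there is $\Lambda$, depending only on $\kappa$, such that $T^{-1}\int_T^{\Lambda T}\cK\,dt\ge P$ outside a set of logarithmic measure at most $(1-\kappa)^{-1}\log Q$.
\end{enumerate}
\end{lemma}

\begin{proof}
Positivity of the Fej\'er kernel gives
\[
\int_0^T\cK\,dt\ge\int_0^T\Big(1-\frac tT\Big)\cK\,dt=\int\frac{1-\cos T\omega}{T\omega^2}\,\varpi(d\omega)\ge\frac{TP}{2}.
\]
Subtracting $\int_0^{T_1}\cK\,dt\le T_1QP$ proves (i).

For (ii), define
\[
F(S)\equiv\int_0^\infty e^{-x}\cK(Sx)\,dx=\int\frac{\varpi(d\omega)}{1+S^2\omega^2},
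\qquad\text{so that}\qquad F+SF'=\int_0^\infty xe^{-x}\cK(Sx)\,dx .
\]
The function $F$ is non-increasing and takes values in $[P,QP]$. Wherever $F+SF'<\kappa F$, we have $-d\log F/d\log S>1-\kappa$. Such $S$ therefore have logarithmic measure at most $(1-\kappa)^{-1}\log Q$.

At any other $S$, the last integral is at least $\kappa F(S)$. The range $x\le\kappa/3$ contributes at most $\kappa F(S)/3$ to it. Choose $X>1$ so that $xe^{-x/2}\le\kappa/6$ for $x\ge X$. The range $x\ge X$ then contributes at most $\kappa F(2S)/3\le\kappa F(S)/3$. Since $xe^{-x}\le1$, it follows that $\int_{\kappa/3}^X\cK(Sx)\,dx\ge\kappa P/3$. Set $T=\kappa S/3$ and $\Lambda=3X/\kappa$.
\end{proof}

\subsection{Evaluation of the SFF}

We now prove Theorem~\ref{thm:ramp}. Lemmas~\ref{lem:count}(i) and~\ref{lem:jensen} give, for every $T>0$,
\begin{equation}\label{eq:octave}
\frac1T\int_T^{2T}\E\sum_{\alpha\in\cS}|Z_\alpha(t)|^2\,dt\ge\big(6e^{\gamma_1N}\big)^{-32}\mathcal N .
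\end{equation}
Next, define $\cK_L(t)\equiv\E\sum_{\alpha\in\mathcal A_L}|Z_\alpha(t)|^2$. This is the Fourier transform of the measure
\[
\varpi=\E\sum_{\alpha\in\mathcal A_L}\ \sum_{j,j'\in\alpha}f(E_j)f(E_{j'})\,\delta_{E_j-E_{j'}} .
\]
The terms $j=j'$ give $\varpi(\{0\})\ge P_L$. The definition of $\mathcal A_L$ gives $\cK_L(0)\le Le^{3\gamma_1N}P_L$. Thus Lemma~\ref{lem:positive} applies with $P=P_L\ge L\mathcal N$ and $Q=Le^{3\gamma_1N}$.

By Theorem~\ref{thm:sum}, for $t\ge T_0$ the function $\SFF_c(t)$ is at least $\cK_L(t)$, and at least the integrand of Eq.~\eqref{eq:octave}, up to a negligible error. The three parts now follow.
\begin{enumerate}
\item[(a)] If $T/T_1<4e^{3\gamma_1N}$, use Eq.~\eqref{eq:octave} on the interval $[T/2,T]$. Otherwise, use Lemma~\ref{lem:positive}(i) with $L=\lfloor e^{-3\gamma_1N}T/4T_1\rfloor$. In either case the left-hand side of Eq.~\eqref{eq:ramp} is at least $(T/T_1)e^{-36\gamma_1N}\mathcal N$.
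\item[(b)] Use Lemma~\ref{lem:positive}(ii) with $\lfloor L\rfloor$ in place of $L$. The left-hand side of Eq.~\eqref{eq:rearranged} is at least $L\mathcal N/4$ outside a set of logarithmic measure $(1-\kappa)^{-1}(\log L+3\gamma_1N)$. Since $\log L\le N\log(1/h)$, we can choose $\kappa$ independently of $N$ and $L$ so that this measure is at most $\log L+4\gamma_1N$.
\item[(c)] Since $\cS$ depends only on $V_0$, Eq.~\eqref{eq:cross} shows that $\E|Z_{\cS}|^2=\E\sum_{\alpha\in\cS}|Z_\alpha|^2$ up to a negligible error. The lower bound is then Eq.~\eqref{eq:octave}. For the upper bound we may restrict to $\cG$, where $|Z_\alpha|\le3e^{\gamma_1N}$ for $\alpha\in\cS$. Wells with $V_0(\sigma^\alpha)>N(\epsilon+\gamma_1)$ contribute negligibly, by Lemma~\ref{lem:levels} and Eq.~\eqref{eq:tail}. The expected number of the others is at most $e^{N\Sigma(\epsilon+\gamma_1)+o(N)}$.
\end{enumerate}
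Because $\Sigma$ is continuous, choosing $\gamma_1$ small in terms of $\gamma$ completes the proof. \qed

\section{Higher moments of the evolution operator}\label{sec:moments}

Ref.~\cite{WBBGS} also found saddle points for $\E|Z|^{2n}$, in which every forward contour is paired with a backward contour in the same TAP state. As its authors point out, uncomputed corrections to the leading saddle point can be larger than the subleading ones. Near the ground state we can establish this pairing with a negligible error, and the remainder block drops out.

\begin{theorem}\label{thm:moments}
Fix $n\ge1$, and take $r$ small enough depending on $p$ and $n$. There is $\epsilon_1>\epsilon_0$ such that the following holds for $\epsilon\in(\epsilon_0,\epsilon_1)$ and all sufficiently large fixed $\mu$. With probability tending to one over $V_0$ as $N\to\infty$, for every $T\ge T_0$,
\begin{equation}\label{eq:moments}
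\E_1|Z(T)|^{2n}=\E_1\sum_{k_1+k_2+\cdots=n}\Big(\frac{n!}{\prod_\alpha k_\alpha!}\Big)^2\prod_{\alpha\ge1}|Z_\alpha(T)|^{2k_\alpha}+O\big(e^{-cN\sqrt\mu}\big).
\end{equation}
\end{theorem}

The sum is the moment that one would obtain by giving each well an independent, uniformly random phase.

\subsection{Removing the remainder}

For fixed small $r$, the width $\delta$ stays bounded below as $\epsilon$ decreases to $\epsilon_0$. We choose $\epsilon_1$ so that $\epsilon-\delta<\epsilon_0$. With probability tending to one, $\|V_0\|\le KN$ and no critical point lies below $N(\epsilon-\delta)$. The latter follows from Markov's inequality, since $\Sigma(\epsilon-\delta)<0$.

Next we show that every critical point with $|V_0-N\epsilon|\le\delta N$ is a well. For $u\le\epsilon+\delta$, the condition $A_u\ge m$ can fail only if the operator norm of $G$ exceeds $2+m/(2\sqrt{p(p-1)})$. By Gaussian concentration, this has probability at most $e^{-c'N}$, with $c'$ independent of $r$.

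Put $x=|u|\sqrt{p/(p-1)}>2$. The function $\Tr\log\max(|G+x|,x-2)$ bounds $\log|\det(G+x)|$ from above. Its mean is $N\Omega(x)+o(N)$, and it is $O(1)$-Lipschitz in the standard Gaussian entries of $G$. Therefore $\E\det(G+x)^2\le e^{2N\Omega(x)+o(N)}$.

By Eq.~\eqref{eq:KR} and the Cauchy--Schwarz inequality, the expected number of critical points in this energy range that violate the Hessian condition is at most
\[
\exp\big(N[\Sigma(\epsilon+\delta)-c'/2]+o(N)\big).
\]
This tends to zero for small $r$, because $\epsilon+\delta<\epsilon_0+2\delta$.

The minimum of $V_0$ over the closure of $D_0$ is attained either on a barrier or at a critical point that is not a well. With probability tending to one, it is therefore at least $N(\epsilon+\delta)$. By Eqs.~\eqref{eq:tail} and~\eqref{eq:close} and Lemma~\ref{lem:tunnel}, $Z_0$ is then negligible on $\cG$. It can be dropped from $\E_1|Z|^{2n}$.

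\subsection{Evaluation of the higher SFF}

We use the following result of Subag~\cite[Cor.~13]{Subag2}. For $p\ge3$ and every $\zeta>0$ there is $\delta'>0$ such that, with probability tending to one, any two critical points $\sigma\ne\pm\sigma'$ with energy densities within $\delta'$ of $\epsilon_0$ satisfy $|R(\sigma,\sigma')|<\zeta$.

Take $\zeta=1/8n$, and take $r$ so small that $2\delta<\delta'$, $2r\le1/8n$ and $a\ge1-1/4n$. For odd $p$, two wells cannot be antipodal, since $V_0(-\sigma)=-V_0(\sigma)$. Thus $R(\cdot,\sigma^\alpha)^p$ is within $1/4n$ of one on $D_\alpha$, and within $1/4n$ of zero on every other well.

Expand $\big(\sum_{\alpha\ge1}Z_\alpha(T)\big)^n\big(\sum_{\alpha\ge1}Z_\alpha(-T)\big)^n$ into its moderately many terms. Suppose that in some term the multiplicities of the wells differ between the two factors. Then some well $\alpha$ occurs more often with $+T$ than with $-T$. Eq.~\eqref{eq:margin} holds with $\sigma^*=\sigma^\alpha$ and $g=1-2n/4n=1/2$, so this term has negligible average by Proposition~\ref{prop:dephase}. The remaining terms form the sum in Eq.~\eqref{eq:moments}. \qed

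\section{Concluding Remarks}\label{sec:conclusion}

At large fixed mass, and at energies between the classical ground state and the threshold, the metastable states of the PSM contribute additively to the SFF at all times after $T_0$. This agrees with the expectation of Ref.~\cite{WBBGS} that tunneling should restore the ordinary ramp only in a delocalized phase. Our proof relies on the tunneling amplitude $e^{-cN\sqrt\mu}$ being smaller than any fixed inverse power of the number of levels. It says nothing about masses at which these two exponents are comparable, where a crossover like that of Ref.~\cite{Barney} may occur.

The lower bound on the ramp required no chaos within the wells. A time-averaged SFF of size $Te^{N\Sigma}$ is already supplied by the wells that have about $T$ levels within the filter. An enhanced ramp observed only to exponential accuracy is thus evidence for many metastable states, but not in itself for random matrix statistics within them.

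The main open problem is the matching upper bound. It would require control of near-degeneracies within a deep well that holds exponentially many levels. The Poisson law for the number of TAP states suggested in Ref.~\cite{WBBGS} is also not settled here, since Theorem~\ref{thm:moments} fixes the pairing of contours but not the joint law of the $|Z_\alpha|$.

\appendix

\section{Derivation of the tunneling estimate}\label{app:tunnel}

Here we prove Lemma~\ref{lem:tunnel}, working on $\cG$. By Eq.~\eqref{eq:close}, we have $\tilde E_j\ge E_j\ge N(\epsilon+h^{3/2})$ for $j>M$. The second claim of the lemma then follows from Eq.~\eqref{eq:tail}. Similarly, $E_j\le N(\epsilon+\delta)$ for $j\le M$.

For real $\psi$ in the domain of $H$, real Lipschitz $\chi$, and real $E$, integration by parts gives
\begin{equation}\label{eq:IMS}
\langle\chi\psi,(H-E)\chi\psi\rangle=\langle\chi^2\psi,(H-E)\psi\rangle+\frac{h^2}{2}\int|\nabla\chi|^2\psi^2,
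\end{equation}
where the left-hand side is read as a quadratic form.

Let $\mathcal B\equiv\bigcup_\alpha\{r<\theta_\alpha<4r\}$ be the union of the barriers, and let $\tau(\sigma)$ be the geodesic distance from $\sigma$ to the complement of $\mathcal B$. By Eqs.~\eqref{eq:close} and~\eqref{eq:barrier}, $V\ge N(\epsilon+2\delta)$ on $\mathcal B$.

Let $\psi$ be a normalized eigenfunction with energy $E\le N(\epsilon+\delta)$. Use Eq.~\eqref{eq:IMS} with $\chi=e^\phi$ and $\phi\equiv\tau\sqrt{\delta N}/h$. Dropping the kinetic energy on the left gives
\[
\int\Big(V-E-\frac{h^2}{2}|\nabla\phi|^2\Big)e^{2\phi}\psi^2\le0 .
\]
On $\mathcal B$ the bracket is at least $\delta N/2$. Outside $\mathcal B$ we have $\phi=0$, and the bracket is at least $-(K+1)N$ almost everywhere. Hence
\[
\int_{\mathcal B'}\psi^2\le\frac{2(K+1)}{\delta}\,e^{-r\sqrt\delta N/2h},\qquad\mathcal B'\equiv\{\tau\ge r\sqrt N/4\}.
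\]
Since $M$ is moderate, every unit vector in the span of the first $M$ eigenfunctions has negligible norm on $\mathcal B'$.

Now take $0\le\chi\le1$ to be a $C/\sqrt N$-Lipschitz function which equals one outside $\mathcal B'$ and vanishes where $\tau\ge r\sqrt N/2$. The shells $2r\le\theta_\alpha\le3r$ have $\tau\ge r\sqrt N$. Thus $\chi\psi$ lies in the form domain of $\bigoplus H_\alpha$.

Let $j\le M$, and let $\psi$ be a real unit vector in the span of the first $j$ eigenfunctions. Then $\langle\psi,(H-E_j)\psi\rangle\le0$, and $(H-E_j)\psi$ has norm at most $(K+1)N$. Both $1-\chi^2$ and $\nabla\chi$ are supported in $\mathcal B'$. Eq.~\eqref{eq:IMS} therefore bounds $\langle\chi\psi,(H-E_j)\chi\psi\rangle$ from above by a negligible quantity, while $\chi\psi$ has norm at least $1/2$. The min-max principle shows that $\tilde E_j-E_j$ is negligible. \qed

\section{Energy levels of a single well}\label{app:levels}

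Here we prove Lemma~\ref{lem:levels} by comparison with a harmonic oscillator. In this appendix the constants $C$ and those implicit in $O(\cdot)$ do not depend on $\gamma_1$.

Let $d\equiv N-1$, and let $\omega_1^2,\dots,\omega_d^2\in[m,p^2K]$ be the eigenvalues of the Hessian $A$. The oscillator $-\frac{h^2}{2}\Delta+\frac12x\cdot Ax$ on $\mathbb R^d$ has ordered levels
\[
o_j=h(z+x_j),\qquad z\equiv\frac12\sum_k\omega_k,
\]
where $0=x_1\le x_2\le\cdots$ are the values of $\omega\cdot n$ for $n\in\mathbb Z_{\ge0}^d$.

\subsection*{Counting oscillator levels}

Let $v(x)\equiv x^d/(d!\prod_k\omega_k)$ be the volume of the simplex of energy $x$. Placing a unit cube at each lattice point shows that
\[
\#\{n:\omega\cdot n<x\}\ge v(x),\qquad\#\{n:\omega\cdot n\le x\}\le v(x+2z).
\]
In particular $v(x_j)\le j$, so that
\begin{equation}\label{eq:osize}
hN/C\le o_j\le ChN\,j^{1/d}.
\end{equation}

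We claim that there is $\eta\in(0,1)$, depending on $\gamma_1$ but not on $j$, $h$ or $N$, such that
\begin{equation}\label{eq:ogap}
o_{j'}>(1+\eta)\,o_j\qquad\text{whenever }j'\ge je^{\gamma_1N}.
\end{equation}
We must show that fewer than $je^{\gamma_1N}$ vectors satisfy $\omega\cdot n\le x_j+\eta(x_j+z)$. Let $X$ be a large constant.

If $x_j\ge XN$, the volume bounds give at most $j(1+\eta+3z/x_j)^d$ such vectors. This suffices when $X$ is large and $\eta$ is small.

If $x_j<XN$, removing at most $k\equiv\lceil C\eta(X+1)N\rceil$ quanta from such a vector leaves either the vacuum or a vector of energy less than $x_j$. There are at most $j$ possible results. The number of original vectors is thus at most $j\binom{d+k}{k}$. With $X$ fixed, this suffices for small $\eta$, and Eq.~\eqref{eq:ogap} follows.

\subsection*{Comparison with the well}

Fix a small angle $\varrho<r$, and assume $h\le\varrho^2$. Use normal coordinates $x$ about $\sigma^\alpha$, so that $|x|=\sqrt N\theta$. On the cap $\theta<\varrho$, the metric is Euclidean up to a factor $1+O(\varrho^2)$. The volume density is $J=(\sin\theta/\theta)^{N-2}$, and it obeys $|\nabla\log J|\le|x|$.

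The map $\psi\mapsto\varphi=J^{1/2}\psi$ is an isometry onto $L^2(dx)$, and
\[
h^2J|\nabla\psi|^2=h^2\big|\nabla\varphi-\tfrac12\varphi\nabla\log J\big|^2=h^2|\nabla\varphi|^2+O(h)\big(h^2|\nabla\varphi|^2+|x|^2\varphi^2\big),
\]
where the gradients are Euclidean. Bernstein's bound on the third derivative gives
\[
V_0-V_0(\sigma^\alpha)=\big(1+O(\varrho)\big)\tfrac12x\cdot Ax .
\]
For functions supported in this small cap, the quadratic forms of $-\frac{h^2}{2}\Delta+V_0-V_0(\sigma^\alpha)$ and of the oscillator therefore agree up to a factor $1+O(\varrho)$. So do their Dirichlet eigenvalues.

It remains to remove the boundary at $\theta=\varrho$. Consider either operator on its full domain, which is the cap of angle $2r$ for the first and $\mathbb R^d$ for the second. Let $e_j$ be its eigenvalues, and $e_j^\varrho$ those with the added boundary. By Eq.~\eqref{eq:growth}, each potential is at least $m\varrho^2N/16$ where $|x|\ge\varrho\sqrt N/2$.

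Take $\chi_1^2+\chi_2^2=1$, with $\chi_1$ supported in $|x|<\varrho\sqrt N$, $\chi_2$ supported in $|x|>\varrho\sqrt N/2$, and both gradients $O(1/\varrho\sqrt N)$. Summing Eq.~\eqref{eq:IMS} over $\chi_1,\chi_2$ and applying the min-max principle gives
\[
\min\big(e_j^\varrho,\ m\varrho^2N/16\big)-O(h^2/\varrho^2N)\le e_j\le e_j^\varrho .
\]
Finally, replacing $V_0$ by $V$ moves each level by at most $2h^{3/2}N$. By Eq.~\eqref{eq:osize} and $h\le\varrho^2$, this is $O(\varrho)\,o_j$. Combining these estimates,
\begin{equation}\label{eq:harmonic}
\lambda_j-V_0(\sigma^\alpha)=\big(1+O(\varrho)\big)\,o_j\qquad\text{whenever }o_j\le m\varrho^2N/64 .
\end{equation}

Choose $\varrho$ so small that $m\varrho^2\le\gamma_1$ and the relative error in Eq.~\eqref{eq:harmonic} is at most $\eta/8$. Let $L\le(y/h)^N$ and $L'\equiv\lceil Le^{\gamma_1N}\rceil$. For large $N$, Eq.~\eqref{eq:osize} gives $o_{L'}\le CyN$. We can therefore choose $y$, independently of $h$, so that Eq.~\eqref{eq:harmonic} applies to both $L$ and $L'$.

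The bounds $0\le\lambda_L-V_0(\sigma^\alpha)\le\gamma_1N$ follow at once. Using Eq.~\eqref{eq:ogap},
\[
\lambda_{L'}-\lambda_L\ge\big[(1-\eta/8)(1+\eta)-(1+\eta/8)\big]o_L\ge\frac{\eta}{2}\,o_L\ge\frac{\eta hN}{2C}.
\]
For small $h$ this exceeds $5h^{3/2}N$, which proves the lemma. \qed

\end{document}
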